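\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Existence and uniqueness of equilibrium strategies in mean-variance problems with random interest rate and state-dependent risk aversion}
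\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop equilibrium strategies of the dynamic mean-variance problem with risk tolerance $\gamma_1+\gamma_2x$, $\gamma_2\ge0$, where $x$ is the current wealth. The market is Brownian and may be incomplete. Its coefficients, the interest rate included, are bounded and random, and its volatility is nondegenerate. If the hedgeable part of the interest rate risk is sliceable in BMO, we prove that there is exactly one equilibrium for every horizon and every initial wealth, and that it is an affine feedback of wealth. No solvability of a Riccati system is assumed. The equilibrium inequality is required at almost every time; it holds at every time if the hedgeable interest rate risk is bounded. The condition on the interest rate cannot be dropped. Whenever $\gamma_2>0$ or there are fewer stocks than Brownian motions, we construct a bounded market that has no equilibrium except possibly for one initial wealth, and another that has infinitely many equilibria for every initial wealth. These results answer a question left open by T.~Wang.
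\end{abstract}

\section{Introduction}

A portfolio that is mean-variance optimal today will in general be abandoned tomorrow, because the variance does not obey the tower property. A risk aversion that varies with wealth is a second source of this time inconsistency. The usual response is to look for an equilibrium, that is, a strategy that the investor has no incentive to change over a short time interval.

Two notions of equilibrium are in use. Closed-loop equilibria of mean-variance problems were found in \cite{BC} for constant risk aversion and in \cite{BMZ} for state-dependent risk aversion; see \cite{Wclosed,LPT} for random coefficients. Open-loop equilibria, the subject of this paper, were introduced by Hu, Jin and Zhou \cite{HJZ12} for stochastic linear quadratic problems.

For the mean-variance problem with risk tolerance $\gamma_1+\gamma_2x$, existence and uniqueness of an open-loop equilibrium were proved in \cite{HJZ12,HJZ17} in a complete market with random risk premium and \emph{deterministic} interest rate. Wei and Wang \cite{WW} constructed an equilibrium for a random interest rate and \emph{constant} risk aversion. Wang \cite[Theorem 4.1]{W} then proved a uniqueness theorem covering both cases in a market with one stock and one Brownian motion. That theorem assumes that an equilibrium feedback is already known and that the associated backward equations satisfy an algebraic identity. The case of a random interest rate together with state-dependent risk aversion is left open in the last section of \cite{W}. Later work on open-loop equilibria treats, among other things, stochastic volatility \cite{YW}, a log-return criterion with a Vasicek rate \cite{ZCJL}, and discontinuous risk tolerance with deterministic coefficients \cite{CLWY}. We know of no published answer to the question in \cite{W}.

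In this paper we answer it, in markets that may also be incomplete. The coefficients are bounded and the volatility is nondegenerate throughout. The answer depends on the volatility $\eta$ of the martingale $\E_t\exp\int_0^Tr_sds$, more precisely on its projection $\Pi\eta$ on the traded directions.
\begin{itemize}
\item If $\Pi\eta$ is sliceable in BMO, there is exactly one equilibrium for every horizon, every initial wealth and all $\gamma_1\in\R$, $\gamma_2\ge0$ (Theorem \ref{thm:main}). The condition holds, for instance, if $r$ is a bounded measurable function of a uniformly elliptic diffusion with smooth bounded coefficients and bounded derivatives. The risk premium needs no regularity.
\item In a complete market the condition can be dropped if $\gamma_2$ is small in terms of $T$ and the bounds on the coefficients (Theorem \ref{thm:complete}). These two theorems together contain \cite[Theorem 4.1]{W}; see Remark \ref{rem:compare}.
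\item If $\gamma_2>0$ or the market is incomplete, both existence and uniqueness can fail for a bounded interest rate (Theorem \ref{thm:counter}). Hence the problem is well posed in all bounded markets of given dimensions exactly when they are complete and $\gamma_2=0$.
\end{itemize}
We require the equilibrium inequality at almost every time, whereas \cite{HJZ17,W} require it at every time. Our uniqueness statements and our counterexamples hold for both definitions. Existence holds for the stricter one when $\Pi\eta$ is bounded, as it is in the example just mentioned.

With a random interest rate, the equilibrium condition involves conditional means of the terminal wealth under two different measures. The identity assumed in \cite{W} says that these two means depend on current wealth in the same way. Without it, the Riccati equations form a coupled quadratic system of backward stochastic differential equations (BSDEs). We do not solve this system directly. We solve the linear equilibrium equations on short stochastic intervals by the Lax--Milgram theorem, and deduce from local uniqueness that wealth stays nonnegative in the homogeneous problem. The two conditional means are then comparable, which reduces the a priori estimate to a scalar one. Pasting local solutions by means of an a priori bound is a standard method for forward-backward equations \cite{Del,MWZZ}. For sliceability and its use in BSDEs, see \cite{Sch,DT,Frei}.

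Section 2 formulates the model. Section 3 gives a necessary and sufficient condition for equilibrium. Section 4 proves existence and uniqueness, Section 5 contains the counterexamples, and Section 6 concludes.

\section{Preliminary notations and model formulation}

Let $W=(W^1,\dots,W^d)$ be a Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, let $(\cF_t)_{t\le T}$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Unless stated otherwise, processes are progressively measurable and stopping times take values in $[0,T]$. We denote by $\cH^2$ the processes with $\E\int_0^T|\phi|^2dt<\infty$, identified when equal $dt\otimes d\PP$-a.e., and by $\cS^2$ the continuous processes with $\E\sup_t|U_t|^2<\infty$.

There are a bank account with interest rate $r$ and $m$ stocks, $1\le m\le d$, with excess return vector $\beta$ and $m\times d$ volatility matrix $\sigma$. The market is complete when $m=d$.

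\medskip
\noindent\textbf{(H0)} The processes $r,\beta,\sigma$ are bounded, and $\sigma\sigma^\top\ge\delta I_m$ for some constant $\delta>0$.
\medskip

Put $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\beta$, and let $\Pi=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma$ be the orthogonal projection on the range of $\sigma^\top$. A strategy is an $\R^m$-valued process $u\in\cH^2$ of amounts held in the stocks. The map $u\mapsto\pi=\sigma^\top u$ is a bijection onto $\{\pi\in\cH^2:\Pi\pi=\pi\}$. The wealth $X\in\cS^2$ solves
\begin{equation}\label{wealth}
dX=(rX+\theta\cdot\pi)\,dt+\pi\cdot dW,\qquad X_0=x\in\R .
\end{equation}
For constants $\gamma_1\in\R$ and $\gamma_2\ge0$, the cost at time $t$ is
\[
J_t(u)=\Var_t(X_T)-(\gamma_1+\gamma_2X_t)\,\E_tX_T .
\]
We write $\mu_i=\gamma_i/2$. Unlike \cite{W}, we do not require $\gamma_1\gamma_2=0$.

\begin{definition}\label{def:eq}
A strategy $u$ is an (open-loop) \emph{equilibrium} for the initial wealth $x$ if for almost every $t\in[0,T)$ the following holds: for every $v\in L^2(\cF_t;\R^m)$ and every sequence $\e_n\downarrow0$,
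\begin{equation}\label{eqdef}
\liminf_{n\to\infty}\frac{J_t(u+v1_{[t,t+\e_n]})-J_t(u)}{\e_n}\ge0\quad\text{a.s.}
\end{equation}
It is an \emph{equilibrium at all times} if this holds for every $t\in[0,T)$.
\end{definition}

Next we introduce the objects that describe the interest rate risk. Let
\[
R_t=\exp\int_0^tr_sds,\qquad H_t=\E_tR_T,\qquad dH=H\,\eta\cdot dW,\qquad \lambda=\theta+\Pi\eta .
\]
Define $\tP$ by $d\tP/d\PP=R_T/H_0$. Then $\tW=W-\int_0^\cdot\eta\,dt$ is a $\tP$-Brownian motion, and it has the martingale representation property in $(\cF_t)$. With $\Lambda=e^{2T\|r\|_\infty}$, we have
\begin{equation}\label{equiv}
\Lambda^{-1}\tE_\rho\xi\le\E_\rho\xi\le\Lambda\tE_\rho\xi
\end{equation}
for all $\xi\ge0$ and all stopping times $\rho$. In particular, $\cH^2$ and $\cS^2$ are the same under both measures.

We write $\|\cdot\|$ for the norm of $L^2(\tP)$ or of $L^2(dt\otimes d\tP)$, and define the BMO norm by
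\[
\|\phi\|_*^2=\sup_\rho\Big\|\tE_\rho\int_\rho^T|\phi|^2dt\Big\|_\infty .
\]
Since $H$ is a martingale with values in $[\Lambda^{-1/2},\Lambda^{1/2}]$, we have $\|\eta\|_*^2\le\Lambda^3$, and so $\|\lambda\|_*<\infty$. The following facts are standard.

\begin{lemma}\label{lem:bmo}
Let $\|\phi\|_*<\infty$.
\begin{enumerate}
\item[(i)] $\|U\phi\|\le\|\phi\|_*\,\|\sup_t|U_t|\|$ for every adapted right-continuous $U$.
\item[(ii)] $\|\int_0^T|\phi||\psi|\,dt\|\le2\|\phi\|_*\|\psi\|$ for every $\psi\in\cH^2$.
\item[(iii)] If $\|\phi\|_*<1$, then $\tE_\rho\exp\int_\rho^T|\phi|^2dt\le(1-\|\phi\|_*^2)^{-1}$ for every stopping time $\rho$.
\item[(iv)] The stochastic exponential of $\int\phi\cdot d\tW$ is a uniformly integrable $\tP$-martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U^*_t=\sup_{s\le t}|U_s|^2$ and $U^*_{0-}=0$. Then
\[
\tE\int_0^TU^*|\phi|^2dt=\tE\int_{[0,T]}\tE_t\Big[\int_t^T|\phi|^2ds\Big]dU^*_t\le\|\phi\|_*^2\,\tE U_T^*,
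\]
which gives (i). For $0\le\xi\in L^2$ we have $\tE[\xi\int|\phi||\psi|dt]=\tE\int(\tE_t\xi)|\phi||\psi|dt$. So (ii) follows from (i), the Cauchy--Schwarz inequality and Doob's inequality. Parts (iii) and (iv) are Theorems 2.2 and 2.3 of \cite{Kaz}.
\end{proof}

Below, $C$ denotes a positive constant that may change from line to line.

\section{Necessary and sufficient conditions for open-loop equilibrium strategies}

Given a strategy with wealth $X$, define
\begin{equation}\label{YM}
\begin{gathered}
Y_t=\E_tX_T,\qquad M_t=\tE_tX_T,\qquad dM=Z\cdot d\tW,\\
V=Y+\mu_1+\mu_2X,\qquad K=V-M .
\end{gathered}
\end{equation}
Then $Y,M,V,K\in\cS^2$ and $Z\in\cH^2$. By Lemma \ref{lem:bmo}(i), the process
\[
\Gamma=R^{-1}\sigma(Z-K\lambda)
\]
belongs to $\cH^2$. We first compute the effect of a spike variation, following \cite{HJZ12,W}.

\begin{lemma}\label{lem:spike}
Suppose (H0) holds. For $0\le t<t+\e\le T$ and $v\in L^2(\cF_t;\R^m)$,
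\begin{equation}\label{spike}
J_t(u+v1_{[t,t+\e]})-J_t(u)=2H_t\,v\cdot\tE_t\int_t^{t+\e}\big[\Gamma_s+R_s^{-1}(V_s-V_t)\sigma_s\lambda_s\big]ds+Q_\e,
\end{equation}
where $0\le Q_\e\le C|v|^2\e$ and $C$ depends only on the market.
\end{lemma}

\begin{proof}
Since $\sigma\eta=\sigma\Pi\eta$, the terminal wealth changes by $R_TS$, where
\[
S=\int_t^{t+\e}R_s^{-1}v^\top\sigma_s(dW_s+\theta_sds)=\int_t^{t+\e}R_s^{-1}v^\top\sigma_s(d\tW_s+\lambda_sds).
\]
The cost therefore changes by $Q_\e+2\E_t[(X_T-V_t)R_TS]$, where $Q_\e=\Var_t(R_TS)\le C|v|^2\e$. By Bayes' rule, the second term equals $2H_t\tE_t[(M_{t+\e}-V_t)S]$. It\^o's formula gives
\[
\tE_t[(M_{t+\e}-V_t)S]=v\cdot\tE_t\int_t^{t+\e}R_s^{-1}\sigma_s\big[Z_s+(M_s-V_t)\lambda_s\big]ds .
\]
Finally, $M_s-V_t=-K_s+(V_s-V_t)$.
\end{proof}

\begin{theorem}\label{thm:char}
Suppose (H0) holds. A strategy is an equilibrium if and only if
\begin{equation}\label{foc}
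\Pi Z=K\lambda\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
In that case \eqref{eqdef} holds, in addition, at every $t$ such that $\Pi\eta$ is bounded on $[t,t+\e_0]\times\Omega$ for some $\e_0>0$.
\end{theorem}

\begin{proof}
As $\Pi\lambda=\lambda$, condition \eqref{foc} is equivalent to $\Gamma=0$. For $f\in\cH^2$, extended by zero after $T$, put
\[
f_t^\#=\sup_{\e>0}\frac1\e\int_t^{t+\e}|f_s|\,ds .
\]
The Hardy--Littlewood maximal inequality, applied path by path, shows that $f^\#_t\in L^2(\tP)$ for a.e.\ $t$. If $\Pi\eta$ is bounded on $[t,t+\e_0]\times\Omega$, then $\lambda_t^\#\le C+\e_0^{-1}\int_0^T|\lambda|ds$, so $\lambda_t^\#\in L^2$ at this particular $t$.

Whenever $\lambda^\#_t\in L^2$, conditional dominated convergence gives
\begin{equation}\label{rem}
\frac1\e\,\tE_t\int_t^{t+\e}|V_s-V_t||\lambda_s|\,ds\le\tE_t\Big[\lambda_t^\#\sup_{t\le s\le t+\e}|V_s-V_t|\Big]\longrightarrow0\quad\text{a.s.}
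\end{equation}
If $\Gamma=0$, then \eqref{spike} and \eqref{rem} yield \eqref{eqdef} at every such $t$.

Conversely, let $u$ be an equilibrium. For a.e.\ $t$, we have $\lambda_t^\#,\Gamma_t^\#\in L^2$ and $\e^{-1}\int_t^{t+\e}\Gamma_sds\to\Gamma_t$ a.s. By dominated convergence, \eqref{spike}, \eqref{rem} and \eqref{eqdef},
\[
0\le2H_t\,v\cdot\Gamma_t+C|v|^2\qquad\text{for all }v\in L^2(\cF_t;\R^m).
\]
The choice $v=-H_t\Gamma_t/C$ gives $\Gamma_t=0$.
\end{proof}

\begin{remark}
For deterministic $r$, this characterization is due to \cite[Theorem 3.5]{HJZ17}. For random $r$ and $m=d=1$, the necessity is due to \cite[Theorem 3.2]{W}.
\end{remark}

We shall need the equilibrium equations from an arbitrary starting point. Let $\rho$ be a stopping time and $\zeta\in L^2(\cF_\rho)$. A \emph{solution on $[\rho,T]$} is a process $\pi=\Pi\pi\in\cH^2$ on this interval such that
\begin{equation}\label{system}
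dX=(rX+\lambda\cdot\pi)\,dt+\pi\cdot d\tW,\qquad X_\rho=\zeta,\qquad \Pi Z=K\lambda,
\end{equation}
with $Z$ and $K$ given by \eqref{YM}. The first equation is \eqref{wealth} written under $\tP$. We call the system \emph{homogeneous} when $\mu_1$ is replaced by $0$. The difference of two solutions solves the homogeneous system. A homogeneous solution remains one after multiplication by a bounded $\cF_\rho$-measurable variable.

\section{The existence and uniqueness of open-loop equilibrium strategies}

Our only assumption besides (H0) is that $\Pi\eta$ is sliceable.

\medskip
\noindent\textbf{(S)} For every $\e>0$ there are finitely many stopping times $0=\tau_0\le\dots\le\tau_n=T$ such that $\|\Pi\eta\,1_{(\tau_{i-1},\tau_i]}\|_*\le\e$ for $i=1,\dots,n$.
\medskip

This holds if $\Pi\eta$ is bounded, and more generally if $\int_0^T|\Pi\eta|^2dt$ is bounded. Conditions stated directly in terms of $r$ are given in Subsection \ref{sub:examples}.

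\begin{theorem}\label{thm:main}
Suppose (H0) and (S) hold, and let $T>0$, $\gamma_1\in\R$ and $\gamma_2\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $x\in\R$ there is exactly one equilibrium $u^*$. If $\Pi\eta$ is bounded, it is an equilibrium at all times.
\item[(ii)] There are processes $\Theta$ and $\varphi$, independent of $x$, with $\|\Theta\|_*<\infty$ and $\varphi\in\cH^2$, such that $u^*=\Theta X^*+\varphi$, where $X^*$ is the equilibrium wealth.
\item[(iii)] If $\gamma_1=0$, then $\varphi=0$, and $X^*>0$ on $[0,T]$ whenever $x>0$.
\end{enumerate}
\end{theorem}

For use in Section 5, we work on an interval $[t_0,T]$. We say that (S) \emph{holds on $[t_0,T]$} if it holds with $\tau_0=t_0$. Call a stochastic interval $[\rho,\tau]$ \emph{$\e$-short} if
\[
\tau-\rho\le\e\qquad\text{and}\qquad\|\lambda1_{(\rho,\tau]}\|_*\le\e .
\]
Suppose (S) holds on $[t_0,T]$. Since $\theta$ is bounded, refining the partitions in (S) shows that $[t_0,T]$ splits into finitely many $\e$-short intervals, for every $\e>0$. Applying Lemma \ref{lem:bmo}(iii) on each of them and conditioning successively, we obtain
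\begin{equation}\label{expmom}
\sup_{\rho\ge t_0}\Big\|\tE_\rho\exp\Big(a\int_\rho^T|\lambda|^2dt\Big)\Big\|_\infty<\infty\qquad\text{for every }a>0 .
\end{equation}

The proof of Theorem \ref{thm:main} needs two lemmas. The first concerns the \emph{local problem} on $[\rho,\tau]$. This is \eqref{system} on $[\rho,\tau]$, with the definitions of $M$ and $Y$ replaced by
\begin{equation}\label{local}
M_t=\tE_t[pX_\tau+\phi],\qquad Y_t=\E_t[qX_\tau+\psi].
\end{equation}
Here $p,q$ are bounded and $\cF_\tau$-measurable, and $\phi,\psi\in L^2(\cF_\tau)$. The local problem is homogeneous if $\phi=\psi=0$ and $\mu_1=0$.

\begin{lemma}\label{lem:local}
Suppose (H0) holds. For each $L\ge1$ there is $\e(L)>0$ with the following property. If $[\rho,\tau]$ is $\e(L)$-short, $L^{-1}\le p\le L$ and $0\le q\le L$, then the local problem has exactly one solution for every $\zeta\in L^2(\cF_\rho)$. In the homogeneous case with $\zeta=1$, this solution satisfies
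\[
X\ge0,\qquad (2L)^{-1}X\le M\le2LX\qquad\text{on }[\rho,\tau].
\]
\end{lemma}

\begin{proof}
Let $[\rho,\tau]$ be $\e$-short. Let $\mathcal U$ be the Hilbert space of all $\pi=\Pi\pi\in L^2(dt\otimes d\tP)$ that vanish outside $(\rho,\tau]$. For $\pi\in\mathcal U$, define $X$ by the forward equation and $M,Y$ by \eqref{local}, and put
\[
\mathcal A\pi=(\Pi Z-K\lambda)1_{(\rho,\tau]} .
\]
By Lemma \ref{lem:bmo}(i), $\mathcal A$ is a continuous affine map of $\mathcal U$ into itself. The local problem is the equation $\mathcal A\pi=0$.

Consider the homogeneous case, and write
\[
X_\tau=\zeta+I+e,\qquad I=\int_\rho^\tau\pi\cdot d\tW,\qquad e=\int_\rho^\tau(rX+\lambda\cdot\pi)\,dt .
\]
The usual estimate for \eqref{wealth}, together with \eqref{equiv}, gives $\|\sup|X|\|\le C(\|\zeta\|+\|\pi\|)$. By Doob's inequality, $\|\sup|K|\|\le CL(\|\zeta\|+\|\pi\|)$. Hence Lemma \ref{lem:bmo}(i) and (ii) give
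\[
\|e\|\le C_1\e(\|\zeta\|+\|\pi\|),\qquad\|K\lambda1_{(\rho,\tau]}\|\le C_1L\e(\|\zeta\|+\|\pi\|),
\]
where $C_1$ depends only on $T$, $\|r\|_\infty$, $\|\theta\|_\infty$ and $\mu_2$. Take $\e=\e(L)=(8C_1L^2)^{-1}$. Since $\|I\|=\|\pi\|$,
\begin{equation}\label{coercive}
\begin{aligned}
\langle\mathcal A\pi,\pi\rangle&=\tE[p(\zeta+I+e)I]-\tE\int_\rho^\tau K\lambda\cdot\pi\,dt\\
&\ge\frac1L\|\pi\|^2-L\|\zeta\|\|\pi\|-\frac1{4L}(\|\zeta\|+\|\pi\|)\|\pi\| .
\end{aligned}
\end{equation}
With $\zeta=0$, this says that the linear part of $\mathcal A$ is coercive. The Lax--Milgram theorem gives existence and uniqueness for all data, homogeneous or not.

For a homogeneous solution, \eqref{coercive} yields $\|\pi\|\le2L^2\|\zeta\|$, and so $\|e\|\le\frac12\|\zeta\|$. We apply this to the solution multiplied by $1_A$, for each $A\in\cF_\rho$, and find $\tE_\rho e^2\le\zeta^2/4$. For any stopping time $\nu$ with $\rho\le\nu\le\tau$, the interval $[\nu,\tau]$ is also $\e(L)$-short. Therefore
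\begin{equation}\label{half}
|\tE_\nu X_\tau-X_\nu|\le\tfrac12|X_\nu| .
\end{equation}

Now let $\zeta=1$ and $\nu_0=\inf\{t\ge\rho:X_t=0\}\wedge\tau$. On $[\nu_0,\tau]$, the solution multiplied by $1_{\{X_{\nu_0}=0\}}$ is a homogeneous solution starting from $0$. By uniqueness it vanishes. Thus $X$ is absorbed at $0$, and $X\ge0$. The bounds on $M_\nu=\tE_\nu[pX_\tau]$ now follow from \eqref{half}.
\end{proof}

Lemma \ref{lem:local} loses a factor $2$ on each interval, and $\e(L)$ shrinks as $L$ grows. By itself it therefore gives only a local result. The second lemma recovers the loss.

\begin{lemma}\label{lem:apriori}
Suppose (H0) holds, and (S) holds on $[t_0,T]$. There is $L\ge1$, depending only on the market, $t_0$ and $\gamma_2$, with the following property. Let $\rho\ge t_0$, and let $\pi$ be a homogeneous solution on $[\rho,T]$ with $X_\rho=1$. Assume that $X\ge0$ and $X/L'\le M\le L'X$ for some constant $L'\ge1$. Then $X>0$, $\|1_{(\rho,T]}\pi/X\|_*<\infty$, and
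\begin{equation}\label{apriori}
L^{-1}X\le M\le LX,\qquad0\le Y\le LX\qquad\text{on }[\rho,T].
\end{equation}
\end{lemma}

\begin{proof}
Since $X_T\ge0$, \eqref{equiv} gives
\begin{equation}\label{ratio}
\Lambda^{-1}M\le Y\le\Lambda M .
\end{equation}
This is all that we shall use about $Y$.

\emph{Step 1: positivity.} Before the first zero of $X$, define
\[
\ell=\log\frac MX,\qquad\alpha=\frac\pi X,\qquad z=\frac ZM-\alpha,\qquad k=\frac KM=\frac YM-1+\mu_2e^{-\ell}.
\]
The equation $\Pi Z=K\lambda$ becomes $\alpha=k\lambda-\Pi z$. By It\^o's formula, $d\ell=-f\,dt+z\cdot d\tW$, where
\begin{equation}\label{driver}
f=r+(\lambda+z)\cdot\alpha+\tfrac12|z|^2=r+k|\lambda|^2+(k-1)\lambda\cdot z+\tfrac12|z|^2-|\Pi z|^2 .
\end{equation}
If $|k|\le\bar k$ for a constant $\bar k$, then
\begin{equation}\label{growth}
|f|\le c(\bar k)(1+|\lambda|^2)+|z|^2,\qquad c(\bar k)=\|r\|_\infty+\bar k+\tfrac12(\bar k+1)^2 .
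\end{equation}
By assumption and \eqref{ratio}, $\ell$ and $k$ are bounded, for the moment by constants that depend on $L'$. The drift of $e^{4\ell}$ is at least
\[
4e^{4\ell}\big(|z|^2-c(\bar k)(1+|\lambda|^2)\big).
\]
Let $\nu_j=\inf\{t\ge\rho:X_t\le1/j\}\wedge T$. Taking conditional expectations shows that $\|z1_{(\rho,\nu_j]}\|_*$ is bounded uniformly in $j$. The same then holds for $\alpha$. Since
\[
d\log X=(r+\lambda\cdot\alpha-\tfrac12|\alpha|^2)\,dt+\alpha\cdot d\tW,
\]
the sequence $\log X_{\nu_j}$ has a finite limit a.s. Hence $X>0$ on $[\rho,T]$. Moreover $z$ and $\alpha$ have finite BMO norms on this interval, and $\ell_T=0$.

\emph{Step 2: a bound on $k$ that does not depend on $L'$.} Suppose $\mu_2>0$, and put
\[
b_t=\log(1\wedge\mu_2)-\|r\|_\infty(T-t).
\]
We claim that $\ell\ge b$. The process $g=\big((k-1)\lambda+\frac12z-\Pi z\big)1_{(\rho,T]}$ has finite BMO norm. By Lemma \ref{lem:bmo}(iv), $\widehat W=\tW-\int g\,dt$ is a Brownian motion under an equivalent measure $\widehat\PP$. By \eqref{driver},
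\[
d(\ell-b)=-\big(r+\|r\|_\infty+k|\lambda|^2\big)dt+z\cdot d\widehat W .
\]
On $\{\ell<b\}$ we have $\mu_2e^{-\ell}\ge1$. There $k\ge0$, and the drift is nonpositive. Given a stopping time $\nu\ge\rho$, let $\nu'=\inf\{t\ge\nu:\ell_t\ge b_t\}$. Then $\nu'\le T$, because $\ell_T=0\ge b_T$. On $[\nu,\nu']$ the process $\ell-b$ is a bounded $\widehat\PP$-supermartingale with nonnegative final value. So $\ell_\nu\ge b_\nu$, which proves the claim.

It follows that $\mu_2e^{-\ell}\le(1+\mu_2)\Lambda$. This is trivially true for $\mu_2=0$ as well. By \eqref{ratio}, we may now take $\bar k=(2+\mu_2)\Lambda$ in \eqref{growth}.

\emph{Step 3: a bound on $\ell$.} We use the exponential transform for scalar quadratic BSDEs, as in \cite{BH}. By \eqref{growth}, both processes
\[
\exp\Big(\pm2\ell_t+2c(\bar k)\int_\rho^t(1+|\lambda|^2)\,ds\Big)
\]
are local $\tP$-submartingales. They are true submartingales, by \eqref{expmom} and the boundedness of $\ell$. Since $\ell_T=0$, for every stopping time $\nu\ge\rho$,
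\[
e^{2|\ell_\nu|}\le\tE_\nu\exp\Big(2c(\bar k)\int_\nu^T(1+|\lambda|^2)\,ds\Big).
\]
By \eqref{expmom}, the right side is bounded by a constant independent of $\rho$, $\nu$ and $L'$. Together with \eqref{ratio}, this proves \eqref{apriori}.
\end{proof}

\begin{proposition}\label{prop:global}
Suppose (H0) holds, and (S) holds on $[t_0,T]$. For every $\zeta\in L^2(\cF_{t_0})$, system \eqref{system} has exactly one solution on $[t_0,T]$. It equals $\zeta\bar\pi+\pi^0$, where $\bar\pi$ is the homogeneous solution starting from $1$ and $\pi^0$ is the solution starting from $0$. The wealth $\bar X$ of $\bar\pi$ is positive, and $\|1_{(t_0,T]}\bar\pi/\bar X\|_*<\infty$.
\end{proposition}

\begin{proof}
Take $L$ from Lemma \ref{lem:apriori}. Choose $t_0=\tau_0\le\dots\le\tau_n=T$ such that each $[\tau_{i-1},\tau_i]$ is $\e(L)$-short. We prove the following by backward induction on $i$.
\begin{quote}
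For every $\mu_1\in\R$ and $\zeta\in L^2(\cF_{\tau_i})$ there is exactly one solution on $[\tau_i,T]$. The homogeneous solution starting from $1$ satisfies the conclusions of Lemma \ref{lem:apriori}.
\end{quote}
This is trivial for $i=n$. Assume it for some $i$, and define $\bar\pi$ and $\pi^0$ on $[\tau_i,T]$ as in the statement. If $\pi$ is the solution starting from $\zeta$, uniqueness gives
\[
1_{\{|\zeta|\le j\}}(\pi-\pi^0)=1_{\{|\zeta|\le j\}}\,\zeta\bar\pi\qquad\text{for every }j .
\]
Thus $\pi=\zeta\bar\pi+\pi^0$. In particular, every solution on $[\tau_i,T]$ satisfies
\[
M_{\tau_i}=pX_{\tau_i}+\phi,\qquad Y_{\tau_i}=qX_{\tau_i}+\psi,\qquad(p,q,\phi,\psi)=(\bar M_{\tau_i},\bar Y_{\tau_i},M^0_{\tau_i},Y^0_{\tau_i}).
\]
By \eqref{apriori}, $L^{-1}\le p\le L$ and $0\le q\le L$.

Let $i\ge1$. By the tower property, a process is a solution on $[\tau_{i-1},T]$ if and only if it solves the local problem on $[\tau_{i-1},\tau_i]$ with these data and then continues as the solution starting from $X_{\tau_i}$. So Lemma \ref{lem:local} gives existence and uniqueness on $[\tau_{i-1},T]$. Together with the induction hypothesis, it also shows that the homogeneous solution starting from $1$ satisfies $X\ge0$ and $(2L)^{-1}X\le M\le2LX$ on all of $[\tau_{i-1},T]$. Lemma \ref{lem:apriori}, with $L'=2L$, completes the induction.
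\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Theorem \ref{thm:char} and Proposition \ref{prop:global} with $t_0=0$. The equilibrium is given by $\pi^*=x\bar\pi+\pi^0$, and its wealth is $X^*=x\bar X+X^0$. With $\alpha=\bar\pi/\bar X$, we get
\[
\pi^*=\alpha X^*+(\pi^0-\alpha X^0),
\]
and $\alpha X^0\in\cH^2$ by Lemma \ref{lem:bmo}(i). Multiplying by the bounded matrix $(\sigma\sigma^\top)^{-1}\sigma$ gives (ii). If $\gamma_1=0$, then $\pi^0=0$ and $X^0=0$, which gives (iii).
\end{proof}

\subsection{Interest rates that satisfy the hypothesis}\label{sub:examples}

\begin{proposition}
Suppose (H0) holds. Then $\Pi\eta$ is bounded in each of the following cases.
\begin{enumerate}
\item[(a)] The rate $r$ is deterministic, or is adapted to those components of $W$ whose columns in $\sigma$ vanish identically.
\item[(b)] The variable $\int_0^Tr_tdt$ belongs to $\mathbb D^{1,2}$ and has a bounded Malliavin derivative.
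\item[(c)] We have $r_t=\varrho(t,F_t)$, where $\varrho$ is bounded and Borel, and $F$ is a Markov diffusion driven by $W$ with bounded coefficients, whose transition operators satisfy
\[
\operatorname{Lip}(P_{t,s}f)\le C(s-t)^{-1/2}\|f\|_\infty\qquad\text{for all bounded Borel }f .
\]
\end{enumerate}
\end{proposition}

The inequality in (c) is the classical gradient estimate for a uniformly elliptic diffusion with smooth bounded coefficients and bounded derivatives. The processes $\beta$ and $\sigma$ need not be functions of $F$.

\begin{proof}
In case (a), $\Pi\eta=0$. In case (b), the Clark--Ocone formula gives $H_s\eta_s=\E_s[R_T\,D_s\int_0^Tr_tdt]$, which is bounded. In case (c), $H_t=R_t\,g(t,F_t)$ for a bounded function $g$ that satisfies
\[
g(t,\cdot)=1+\int_t^TP_{t,s}\big[(\varrho g)(s,\cdot)\big]ds .
\]
So $g(t,\cdot)$ is Lipschitz, uniformly in $t$. Consequently
\[
\E_t\int_t^{t+\e}H^2|\eta|^2ds=\Var_t(H_{t+\e})\le\E_t|H_{t+\e}-R_t\,g(t+\e,F_t)|^2\le C\e .
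\]
Lebesgue's differentiation theorem and Fatou's lemma show that $\eta$ is bounded.
\end{proof}

\subsection{Complete markets with an arbitrary bounded interest rate}

In a complete market, (S) is not needed if the dependence of risk tolerance on wealth is weak. The case $\gamma_2=0$, $m=d=1$ of the next theorem goes back to \cite{WW,W}.

\begin{theorem}\label{thm:complete}
Suppose (H0) holds and $m=d$. There is $\bar\gamma>0$, depending only on $T$, $\|r\|_\infty$ and $\|\theta\|_\infty$, such that there is exactly one equilibrium whenever $0\le\gamma_2<\bar\gamma$ and $\gamma_1,x\in\R$.
\end{theorem}

\begin{proof}
Here $\lambda=\theta+\eta$, so $\lambda\cdot\eta\ge-|\theta|^2/4$. Put $A_t=\int_0^t\lambda\cdot\eta\,ds$ and $a=T\|\theta\|_\infty^2/4$. Then $e^{A_t-A_s}\le e^a$ for $t\le s$. Writing $|dA|=dA+2(dA)^-$, we obtain the pathwise bound
\begin{equation}\label{pathwise}
\int_t^Te^{A_t-A_s}|dA_s|\le1+2ae^a .
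\end{equation}
For $F\in\cS^2$, consider the equation
\begin{equation}\label{Deq}
dD=(D+F)\,dA+d(\text{a local $\PP$-martingale}),\qquad D_T=0 .
\end{equation}
It says that $e^{-A}D-\int e^{-A}F\,dA$ is a local martingale. By \eqref{pathwise}, its unique solution in $\cS^2$ is
\[
D_t=-\E_t\int_t^Te^{A_t-A_s}F_s\,dA_s,
\]
and $\|D\|_{\cS^2}\le C\|F\|_{\cS^2}$.

Given $X'\in\cS^2$, let $F=\mu_1+\mu_2X'$, let $D$ solve \eqref{Deq}, and put
\[
M_t=y+\int_0^t(D+F)\lambda\cdot d\tW .
\]
By Lemma \ref{lem:bmo}(i), $M\in\cS^2$. Let $(X,\pi)$ solve the linear BSDE
\[
dX=(rX+\theta\cdot\pi)\,dt+\pi\cdot dW,\qquad X_T=M_T .
\]
The initial value $X_0$ is an affine function of $y$ with slope at least $\Lambda^{-1/2}$. Choose the unique $y$ for which $X_0=x$, and set $\Phi(X')=X$. The preceding estimates and the standard estimate for linear BSDEs show that $\Phi$ is Lipschitz on $\cS^2$ with constant $C\mu_2$, where $C$ depends only on $T$, $\|r\|_\infty$ and $\|\theta\|_\infty$. For $C\mu_2<1$ it has exactly one fixed point.

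If $X$ is an equilibrium wealth, then $dM=K\lambda\cdot dW-K\,dA$ by \eqref{foc}. Hence $D=Y-M$ solves \eqref{Deq} with $F=\mu_1+\mu_2X$, and $X$ is a fixed point. Conversely, at a fixed point $M+D$ is a local $\PP$-martingale in $\cS^2$ with final value $X_T$. So $M+D=Y$ and $D+F=K$, and \eqref{foc} holds.
\end{proof}

\begin{remark}\label{rem:compare}
Theorems \ref{thm:main} and \ref{thm:complete} contain \cite[Theorem 4.1]{W}. To see this, we use the notation of \cite{W}, where $m=d=1$ and $(P_i,\Lambda_i)$ solve the BSDEs (3.1) of that paper for an equilibrium feedback $\Theta X+\varphi$. One has $P_2=-2H/R$ and $\Lambda_2=P_2\eta$. Hypothesis (H3) of \cite{W} includes the identities
\[
P_1+P_2P_3=0,\qquad\Lambda_1+P_3\Lambda_2+P_2\Lambda_3=0 .
\]
Setting the drift of $P_1+P_2P_3$ to zero gives $\eta(\Lambda_3+\sigma\Theta P_3)=0$. The first equation of \cite[Theorem 3.1]{W} becomes $2(\Lambda_3+\sigma\Theta P_3)=\gamma_2(\theta+\eta)$. Hence (H3) forces
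\[
\gamma_2\,\eta\,(\theta+\eta)=0 .
\]
Either $\gamma_2=0$, and Theorem \ref{thm:complete} applies, or $\eta\in\{0,-\theta\}$ is bounded, and Theorem \ref{thm:main} applies. The same identity shows that (H3) excludes all other random interest rates when $\gamma_2>0$.
\end{remark}

\section{Markets without existence or uniqueness}

We now show that (S) cannot be removed from Theorem \ref{thm:main}, however small $\gamma_2>0$ may be. In an incomplete market it cannot be removed even when $\gamma_2=0$.

\begin{theorem}\label{thm:counter}
Fix $T>0$, $1\le m\le d$ and $\gamma_2\ge0$, and suppose that $\gamma_2>0$ or $m<d$. There are two markets satisfying (H0), with $r\ge0$ and $\sigma=(I_m,0)$, such that the following holds for every $\gamma_1\in\R$.
\begin{enumerate}
\item[(i)] In the first market, an equilibrium exists for at most one initial wealth. If $\gamma_1=0$, there is no equilibrium for any $x\ne0$.
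\item[(ii)] In the second market, every initial wealth admits infinitely many equilibria, each of which is an equilibrium at all times.
\end{enumerate}
\end{theorem}

By Brownian scaling we may take $T=4$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. We first design the market on $[1,4]$ so that it imposes a prescribed terminal condition at time $1$.

\begin{lemma}\label{lem:design}
Suppose $\gamma_2>0$ or $m<d$. Let $h,w$ be positive random variables that take finitely many values, are determined by $(W^1_t)_{t\le1}$, and satisfy $hw>1$. There are constants $c,\kappa>0$ and a market satisfying (H0), with $r\ge0$ and $\sigma=(I_m,0)$, such that:
\begin{enumerate}
\item[(a)] on $[0,1]$ we have $r=0$, $\theta=0$ and $H_t=\kappa\E_th$, while on $[1,4]$ the process $\eta$ is bounded;
\item[(b)] the homogeneous solution on $[1,4]$ with $\bar X_1=1$ satisfies
\[
H_1\bar M_1=c,\qquad\bar Y_1+\mu_2=cw/\kappa ;
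\]
\item[(c)] on $[1,4]$ the coefficients depend only on $(h,w)$ and the increments $W-W_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a standard normal variable, and let $G=a\,e^{b\tanh U}$ with $a>0$ and $b\ge0$. By symmetry, $\E G\cdot\E G^{-1}=(\E e^{b\tanh U})^2$, which increases continuously from $1$ to $\infty$ with $b$. So for $g_1,g_2>0$ with $g_1g_2\ge1$ we can choose $a,b$, continuously in $(g_1,g_2)$, such that
\[
\E G=g_1,\qquad\E G^{-1}=g_2 .
\]
Denote this variable by $G(g_1,g_2;U)$. Suppose $U=W^j_{i+1}-W^j_i$ and $g_1,g_2$ are $\cF_i$-measurable. Then the volatility of $\log\E_tG$ on $[i,i+1]$ is parallel to $e_j$ and has norm at most $b$. This will give (a) in both cases below, and (c) will be clear from the construction. By Proposition \ref{prop:global} with $t_0=1$, to prove (b) it suffices to exhibit one homogeneous solution with the stated properties.

\emph{Case 1: $\mu_2>0$.} Choose $s_0>0$ with $h(w-s_0)\ge1$. For $s\in(0,s_0]$, let
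\[
G=G(h,w-s;W^1_2-W^1_1).
\]
This variable is bounded and bounded away from $0$, uniformly in $s$. Choose first $\kappa$ and then $c$ such that $1\le\kappa G\le\sqrt c$ for all these $s$, and $\mu_2\kappa/c\le s_0$. Then fix $s=\mu_2\kappa/c$.

Let $r=\log(\kappa G)$ on $(2,3]$ and $r=0$ elsewhere. Then $R_4=\kappa G=H_2$, and $\eta=0$ on $(2,4]$. For $t\in[1,2]$, put
\[
\bar K_t=c\,\E_t[1/H_2]-c/H_t+\mu_2 .
\]
By Jensen's inequality, $\bar K_t\ge\mu_2$. Define $\vartheta\ge0$ by $1+\mu_2\vartheta^2=c/R_4^2$, and set
\[
\theta=-\Big(1+\frac c{H\bar K}\Big)\eta\ \text{ on }(1,2],\qquad\theta=\vartheta e_1\ \text{ on }(3,4],\qquad\theta=0\ \text{ elsewhere}.
\]
This process is bounded and parallel to $e_1$. We take $\beta=\sigma\theta$.

Let $\bar\pi=0$ on $[1,3]$, so that $\bar X=1$ on $[1,2]$ and $\bar X_3=R_4$. On $(3,4]$, let
\[
\bar\pi=\mu_2\bar X\theta/p,\qquad p_t=1+\mu_2\vartheta^2(4-t).
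\]
We check \eqref{foc} interval by interval.
\begin{itemize}
\item On $[3,4]$ we have $d(p\bar X)=\mu_2\bar X\theta\cdot dW$. So $\bar M=\bar Y=p\bar X$, and $Z=\mu_2\bar X\theta=K\lambda$.
\item On $[2,3]$ we have $\bar M=\bar Y=p_3R_4=c/H_2$. So $Z=0$, and also $\lambda=0$.
\item On $[1,2]$ we have $\bar M=c/H$ by Bayes' rule, and $\bar Y_t=c\,\E_t[1/H_2]$. So $K=\bar K$, and $Z=-c\eta/H=\bar K(\theta+\eta)$.
\end{itemize}
Finally, $H_1\bar M_1=c$ and $\bar Y_1+\mu_2=c(w-s)/\kappa+\mu_2=cw/\kappa$.

\emph{Case 2: $\mu_2=0$ and $m<d$.} Take $\beta=0$. Let
\[
G=G(h,w;W^d_2-W^d_1),\qquad G'=G(G,G/c_0;W^1_3-W^1_2),
\]
where $c_0>0$ is a constant with $c_0\le G^2$. Choose $\kappa$ with $\kappa G'\ge1$, and put $c=c_0\kappa^2$. Let $r=\log(\kappa G')$ on $(3,4]$ and $r=0$ elsewhere. Then $R_4=\kappa G'$ and $H_2=\kappa G$.

Put $\xi=c/H_2$. Let $\bar\pi=0$ on $[1,2]$ and on $(3,4]$. On $[2,3]$, trade the first stock so that $\bar X_t=\xi\,\E_t[1/R_4]$. This is possible because this martingale is driven by $W^1$ and equals $1$ at $t=2$. Then $\bar X_4=\xi$.
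\begin{itemize}
\item On $[2,4]$ we have $\bar M=\bar Y=\xi$. So $Z=0$ and $K=0$.
\item On $[1,2]$ we have $\bar M=c/H$, and $\eta$ is parallel to $e_d$. So $\Pi Z=0$ and $\lambda=0$.
\end{itemize}
Thus \eqref{foc} holds. Finally, $H_1\bar M_1=c$ and $\bar Y_1=c\,\E_1[1/H_2]=cw/\kappa$.
\end{proof}

In such a market, the equilibrium condition reduces to an equation on $[0,1]$. By Proposition \ref{prop:global}, condition \eqref{foc} holds on $[1,4]$ if and only if $\pi=X_1\bar\pi+\pi^0$ there. On $[0,1]$, the processes $X$, $V$ and $N=HM$ are $\PP$-martingales. By (b),
\[
N_1=cX_1+N^0,\qquad V_1=c\kappa^{-1}wX_1+V^0,\qquad\text{where } N^0=H_1M_1^0,\quad V^0=Y^0_1+\mu_1 .
\]
On $[0,1]$ we also have $\lambda=\eta=\Pi\eta$ and $dN=H(Z+M\eta)\cdot dW$. So \eqref{foc} says that $\Pi$ maps the integrand of $N$ to $VH\eta$. Let $Z^0$ and $Z^h$ be the integrands of the martingales $\E_tN^0$ and $h_t=\E_th$. Equilibria thus correspond one-to-one to the solutions $\pi=\Pi\pi\in\cH^2$ on $[0,1]$ of
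\begin{equation}\label{reduced}
c\,\pi_t+\Pi Z^0_t=\E_t\big[c\,wX_1+\kappa V^0\big]Z^h_t,\qquad dX=\pi\cdot dW,\qquad X_0=x .
\end{equation}
In the homogeneous case $N^0=V^0=0$, and we are looking for square-integrable martingales $X$ such that
\begin{equation}\label{hom}
dX_t=\E_t[wX_1]\,dh_t,\qquad t\in[0,1].
\end{equation}

To choose $h$ and $w$, we run a Brownian motion for an unbounded time before $t=1$. This device is familiar from counterexamples for quadratic BSDE systems \cite{FdR}. Put
\[
B_s=\int_0^{s/(1+s)}\frac{dW^1_t}{1-t},\qquad s\ge0 .
\]
This is a Brownian motion in the filtration $(\cF_{s/(1+s)})_{s\ge0}$. In the next two proofs we use the clock $s=t/(1-t)$, and write $X_\infty$ for the wealth at $t=1$.

\begin{proof}[Proof of Theorem \ref{thm:counter}(i)]
Fix an integer $n\ge4$. We define a process $(h_s,w_s)$ that starts at $(2,n)$ and repeats the following cycle of four moves. During each move, one coordinate follows the increments of $B$ and the other is frozen. The move ends at one of two points. At the first the next move begins, and at the second the process stops for good.
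\[
\begin{array}{c|c|c|c|c}
\text{move}&\text{running coordinate}&\text{start}&\text{continue at}&\text{stop at}\\ \hline
1&h&(2,n)&(3,n)&(1,n)\\
2&w&(3,n)&(3,3)&(3,n+1)\\
3&h&(3,3)&(2,3)&(4,3)\\
4&w&(2,3)&(2,n)&(2,2)
\end{array}
\]
Almost surely, the process stops after finitely many moves. Let $(h,w)$ be its final value. Then $hw\ge4$, and we take the market of Lemma \ref{lem:design}. The coordinates $h_s$ and $w_s$ are bounded martingales with zero covariation.

Let $X$ be a square-integrable solution of \eqref{hom}. It is an integral with respect to $h_s$, so it has zero covariation with $w_s$. Hence $w_sX_s$ is a square-integrable martingale, and it equals the conditional expectation of $wX_\infty$. Equation \eqref{hom} becomes $dX_s=w_sX_s\,dh_s$, that is,
\[
X_s=X_0\exp\Big(\int_0^sw\,dh-\frac12\int_0^sw^2\,d\langle h\rangle\Big).
\]

We compute the second moment over one cycle. If $\tau$ is the exit time of a standard Brownian motion $B$ from $(-1,1)$, then
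\[
\E\big[e^{2aB_\tau-a^2\tau};\,B_\tau=\pm1\big]=\frac{e^{\pm2a}}{2\cosh(\sqrt2\,a)} .
\]
This applies to move 1 with $a=n$ and to move 3 with $a=3$. During moves 2 and 4, $X$ is constant, and each of them continues with probability $1/(n-2)$. Let $S_j$ be the time at which the $j$-th cycle is completed, with $S_j=\infty$ if the process stops earlier. By Jensen's inequality and the strong Markov property,
\[
\E X_\infty^2\ge\E[X_{S_j}^2;\,S_j<\infty]=X_0^2\,\chi_n^{\,j},\qquad
\chi_n=\frac{e^{2n-6}}{4(n-2)^2\cosh(\sqrt2\,n)\cosh(3\sqrt2)} .
\]
Since $2>\sqrt2$, we can fix $n$ so large that $\chi_n>1$. Letting $j\to\infty$ gives $X_0=0$, and so $X=0$.

Thus the homogeneous system on $[0,4]$ has only the zero solution. The difference of two equilibria, for any two initial wealths, solves this system. So the two initial wealths coincide. If $\gamma_1=0$, an equilibrium is itself a homogeneous solution, and its initial wealth is $0$.
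\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}(ii)]
Let $\tau$ be the exit time of $B$ from $(y_-,y_+)=(-\frac74,\frac14)$, and put
\[
h=10+B_\tau,\qquad w=\cot B_\tau .
\]
The two values $w_\pm=\cot y_\pm$ satisfy $0.18<w_-<w_+$. So $hw>1$, and we take the market of Lemma \ref{lem:design}. Here $h_s=10+B_{s\wedge\tau}$. The interval has half-length $1$ and the cosine is positive on $[0,\sqrt2]$, so
\[
\E e^\tau=\frac{\cos(3\sqrt2/4)}{\cos\sqrt2}<\infty .
\]
All processes below are stopped at $\tau$.

First, $X'_s=e^{s/2}\sin B_s$ and $e^{s/2}\cos B_s$ are square-integrable martingales. The final value of the second is $wX'_\infty$, and $dX'_s=e^{s/2}\cos B_s\,dh_s$. So $X'$ is a nonzero solution of \eqref{hom} with $X_0'=0$.

Second, by the intermediate value theorem there is $\omega>w_+$ such that
\[
\operatorname{artanh}(w_+/\omega)-\operatorname{artanh}(w_-/\omega)=2\omega=\omega(y_+-y_-).
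\]
Hence there is $y_0\in\R$ with $\omega\tanh(\omega y_\pm+y_0)=w_\pm$. As before,
\[
X''_s=e^{-\omega^2s/2}\cosh(\omega B_s+y_0)
\]
is a bounded solution of \eqref{hom}, and $X_0''>0$.

Third, we find one solution of \eqref{reduced}, for some initial wealth. On each event $\{B_\tau=y_\pm\}$, Lemma \ref{lem:design}(c) allows us to solve the system on $[1,4]$ in the filtration of $W-W_1$. By uniqueness, $N^0$ and $V^0$ are therefore constants $N^0_\pm$ and $V^0_\pm$ on these events. In particular $Z^0=n_0Z^h$, where $n_0=(N^0_+-N^0_-)/2$. The martingale $\widehat X_s=a+bB_s$ solves \eqref{reduced} provided that
\[
cb+n_0=c\,w_\pm(a+by_\pm)+\kappa V^0_\pm .
\]
Up to a nonzero factor, the determinant of these two linear equations for $(a,b)$ is $w_+-w_-+2w_+w_->0$. So they have a solution.

For any $x\in\R$, the martingales
\[
\widehat X+\frac{x-a}{X_0''}\,X''+\varkappa X',\qquad\varkappa\in\R,
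\]
now give distinct equilibria with initial wealth $x$. In the original clock, $|\eta_t|\le(1-t)^{-1}$ on $[0,1)$, and $\eta$ is bounded on $[1,4]$. By the last statement of Theorem \ref{thm:char}, each of them is an equilibrium at all times.
\end{proof}

In both markets, $\eta$ is bounded outside every left neighbourhood of $t=1$. So a failure of (S) at a single instant can destroy existence or uniqueness. Combining Theorems \ref{thm:complete} and \ref{thm:counter}, we obtain the following classification.

\begin{corollary}
Fix $T>0$, $1\le m\le d$, $\gamma_1\in\R$ and $\gamma_2\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every market satisfying (H0) has at least one equilibrium for every $x$.
\item[(b)] Every market satisfying (H0) has at most one equilibrium for every $x$.
\item[(c)] $m=d$ and $\gamma_2=0$.
\end{enumerate}
\end{corollary}

\section{Concluding remarks}

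The question in \cite{W} has a two-part answer. Boundedness of the coefficients guarantees neither existence nor uniqueness once risk aversion depends on wealth, even with one stock and one Brownian motion. If in addition the hedgeable interest rate risk is sliceable, both hold on every horizon, in complete and incomplete markets alike.

Three points remain outside our results. Condition (S) is sufficient, and we have not characterized the individual markets in which the problem is well posed. When $\Pi\eta$ is unbounded, we have in general verified the equilibrium inequality only at almost every time. Finally, the comparison \eqref{ratio} uses the boundedness of $r$, so unbounded rates such as Vasicek's would need a different a priori estimate.

\end{document}
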